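\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sixj}[6]{\begin{Bmatrix}#1&#2&#3\\#4&#5&#6\end{Bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp thresholds for the joint Gaussian approximation of the angular bispectrum on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
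Estimators of primordial non-Gaussianity regress the sample bispectrum on a template, with errors that are uncorrelated when the field is Gaussian. We determine when these errors can be replaced, jointly and in total variation, by independent standard normal variables. For all the ordinates in a band of $W$ multipoles ending at $L$, the distance has exact order $\min\{1,W^{5/2}/L\}$ under normalization by the true power spectrum, and $\min\{1,(W^2/L)^{3/2}\}$ after studentization. A band $[rL,L]$ contains $N$ jointly asymptotically Gaussian ordinates of the first kind if and only if $N=o(L^{3/2})$. After studentization, $N$ can be a fixed proportion of the number of observations. The proof combines a cumulant expansion of logarithmic length with estimates for networks of Wigner symbols.
\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral inference often treats a large array of empirical coefficients as a sample of independent variables. For an isotropic random field on $\mathbb S^2$, the array used to detect non-Gaussianity is the sample bispectrum $\widehat B_{\ell_1,\ell_2,\ell_3}$. Template fits, goodness-of-fit tests and model-independent searches in Cosmic Microwave Background data are all functions of it (see, e.g., \cite{brt,ksw}).

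Durastanti \cite{dur} expressed the Komatsu--Spergel--Wandelt (KSW) estimator as least squares in the model
\begin{equation}\label{eq:model}
\widehat B_{\ell_1,\ell_2,\ell_3}=f_{\mathrm{NL}}\,\eta_{\ell_1,\ell_2,\ell_3}+\varepsilon_{\ell_1,\ell_2,\ell_3},\qquad rL\le\ell_1<\ell_2<\ell_3\le L,
\end{equation}
and studied the normal approximation of this one linear statistic. When $f_{\mathrm{NL}}=0$, the errors are uncorrelated and each is asymptotically standard normal. If their joint law were close to Gaussian in total variation, every statistic built from \eqref{eq:model} could be calibrated as in the Gaussian linear model. But there are order $L^3$ errors and only order $L^2$ observations. Smith, Kamionkowski and Wandelt \cite{skw} stressed that such a count rules out independence. It does not say how much of the array can be treated as independent.

Earlier results fall into two groups. Marinucci \cite{m06,m08} proved central limit theorems for single ordinates and for partial sums, with known or estimated spectrum (see also \cite[Chapter 9]{mp}). On Wiener chaos, optimal total variation rates are known in dimension one \cite{npopt} and in fixed dimension \cite{ccl}. In growing dimension, the Stein--Malliavin bounds \cite{npbook,nps} involve the sum of the variances of the entries of the Malliavin matrix. For a band of $W$ multipoles this sum has order $W^5/L$, so these bounds stop at $W=o(L^{1/5})$. Related transitions have been studied for Wishart matrices \cite{bder,jl} and Wishart tensors \cite{dk,mik}. Those arrays are sums of independent terms, which the bispectrum is not.

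We answer the question under the Gaussian hypothesis, both for $\widehat B$ and for the studentized bispectrum $\widehat I$. Let $Z$ denote a standard Gaussian vector of the appropriate dimension. For the family $\Lambda$ of all admissible triples in $(L-W,L]$, Theorem~\ref{thm:band} gives
\[
\dTV(\widehat B_\Lambda,Z)\asymp\min\Big\{1,\frac{W^{5/2}}{L}\Big\},\qquad
\dTV(\widehat I_\Lambda,Z)\asymp\min\Big\{1,\Big(\frac{W^2}{L}\Big)^{3/2}\Big\}.
\]
The thresholds are therefore $L^{2/5}$ and $L^{1/2}$. At the second one, the numbers of ordinates and of observations have the same order. For the binned bispectrum, the threshold is $L^{4/7}$ bins (Theorem~\ref{thm:raw}).

Our main result, Theorem~\ref{thm:capacity}, concerns arbitrary families in the band of \eqref{eq:model}. Exactly the sizes $o(L^{3/2})$ are attainable for $\widehat B$. In contrast, there are families with
\[
|\Lambda|\ge c_0L^2\qquad\text{and}\qquad \dTV(\widehat I_\Lambda,Z)\le CL^{-1/2}.
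\]
Thus the counting bound is attained up to a constant factor, and one has to estimate the spectrum to attain it, even when the spectrum is known.

The proof starts from the expansion of Stein's identity in cumulants, which goes back to \cite{barbour,npcum} and is used for Wishart tensors in \cite{dk}. When the number of ordinates is proportional to the number of observations, each step gains only a constant factor. We need about $\log L$ steps, and can afford no factorial or logarithmic loss. The factorial is recovered by symmetrizing the remainder. Logarithms are avoided by a variant of the matrix inequalities of \cite{bbvh,blnvh}.

Section~\ref{sec:prelim} introduces the arrays and the tools. Section~\ref{sec:main} states the expansion and the theorems, and Section~\ref{sec:proofs} contains all proofs.

\section{Preliminary results}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_p$ for its $L^p$ norm, and $\|\cdot\|_{\op}$ for the operator norm. General references are \cite{mp,npbook,vmk}.

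\subsection{Gaussian random fields and bispectrum arrays}

Consider a centered isotropic Gaussian field with harmonic coefficients $a_{\ell,m}$ and power spectrum $C_\ell>0$. Set $\widetilde a_{\ell,m}=a_{\ell,m}/\sqrt{C_\ell}$. The components $X_\ell=\sum_m\widetilde a_{\ell,m}Y_{\ell,m}$ are independent standard Gaussian vectors in the spaces $\mathcal H_\ell$ of real spherical harmonics.

A triple is \emph{admissible} if $1\le\ell_1<\ell_2<\ell_3\le\ell_1+\ell_2$ and its sum is even. (Odd triples have zero weight in \eqref{eq:model}.) With $\widehat C_\ell=(2\ell+1)^{-1}\sum_m|a_{\ell,m}|^2$, define
\[
\widehat B_{\ell_1,\ell_2,\ell_3}=\sum_{m_1,m_2,m_3}\begin{pmatrix}\ell_1&\ell_2&\ell_3\\m_1&m_2&m_3\end{pmatrix}\prod_{i=1}^3\widetilde a_{\ell_i,m_i},
\qquad
\widehat I_{\ell_1,\ell_2,\ell_3}=\widehat B_{\ell_1,\ell_2,\ell_3}\prod_{i=1}^3\sqrt{C_{\ell_i}/\widehat C_{\ell_i}}.
\]
Then $\widehat B_{\ell_1,\ell_2,\ell_3}=\Psi_{\ell_1,\ell_2,\ell_3}(X_{\ell_1},X_{\ell_2},X_{\ell_3})$ for a real $SO(3)$-invariant tensor $\Psi_{\ell_1,\ell_2,\ell_3}$ of norm one. Fix $r\in(0,1)$, and let $\Lambda_L$ be the set of admissible triples in $[rL,L]$. The following setting also allows binning.

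\begin{condition}\label{cond:bins}
The bins, indexed by \emph{labels} $a$, are disjoint sets of $w\ge1$ multipoles in $[rL,L]$, and $\Lambda$ is a nonempty family of sets of three labels. For $t\in\Lambda$,
\[
T_t=\sum\omega_{\ell_1,\ell_2,\ell_3}\Psi_{\ell_1,\ell_2,\ell_3},\qquad \sum\omega_{\ell_1,\ell_2,\ell_3}^2=1,
\]
where the sums run over admissible triples with one multipole in each bin of $t$. For each multipole in these bins, the sum of $\omega^2$ over the triples containing it lies in $[(A_0w)^{-1},A_0/w]$, for a fixed $A_0\ge1$.
\end{condition}

Put $n=wL$. From now on, $C$ is a changing constant that depends only on $r$ and $A_0$, as do the constants in $\asymp$ and $O(\cdot)$. All statements are for $L$ sufficiently large.

Let $E_a$ and $X_a$ be the direct sums of $\mathcal H_\ell$ and $X_\ell$ over bin $a$, and let $n_a=\dim E_a\asymp n$. We study
\[
F=(F_t)_{t\in\Lambda},\qquad F_{\{a,b,c\}}=T_{\{a,b,c\}}(x_a,x_b,x_c),
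\]
in two cases:
\[
\text{(G)}\quad x_a=X_a,\qquad\qquad \text{(S)}\quad x_a=\sqrt{n_a}\,X_a/|X_a|.
\]
For $w=1$ these give $\widehat B_\Lambda$ and $\widehat I_\Lambda$. In both cases $F$ is centered with identity covariance. In case (S), the moments of $x_a$ of order $2m$ are the Gaussian ones multiplied by
\begin{equation}\label{eq:wick}
\prod_{i=0}^{m-1}\frac{n_a}{n_a+2i}\le1 .
\end{equation}
Let $d_a$ count the members of $\Lambda$ containing $a$, and $d_{ab}$ those containing two distinct labels $a,b$. Set
\[
N=|\Lambda|,\qquad \Delta=\max_a d_a,\qquad \Delta_2=\max_{a\ne b}d_{ab}.
\]
There are at most $n$ labels, so $N\le n\Delta$.

\subsection{Coupling tensors and Wigner symbols}

The spaces $\mathcal H_\ell$ are inequivalent and absolutely irreducible. Schur's lemma gives three properties.
\begin{enumerate}
\item[(T1)] For $a\in t$, contract two copies of $T_t$ over their other two indices. The resulting matrix $G_t^a$ on $E_a$ has all eigenvalues in $[(Cn)^{-1},C/n]$.
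\item[(T2)] If $c\ne c'$, the contraction of $T_{\{a,b,c\}}$ with $T_{\{a,b,c'\}}$ over $E_a\otimes E_b$ is zero. Hence, viewing these tensors as maps on $E_a\otimes E_b$, we have $\sum_c|T_{\{a,b,c\}}u|^2\le Cn^{-1}|u|^2$.
\item[(T3)] No $E_a$ contains a nonzero invariant vector.
\end{enumerate}

A \emph{diagram} $\cD$ has finitely many vertices. Each carries some $t\in\Lambda$ and three legs, labelled by the elements of $t$ in increasing order. Some disjoint pairs of legs with equal labels are matched, and the other legs are \emph{free}. The value $[\cD]$ is obtained by contracting the tensors $T_t$ along matched legs and inserting $x_a$ at each free leg labelled $a$. A diagram without free legs is \emph{closed}. Its \emph{shape} is the matching with the labels forgotten.

\begin{lemma}\label{lem:net}
Consider closed diagrams with $2j$ vertices.
\begin{enumerate}[(i)]
\item If $\cD$ has $\gamma$ connected components, then $|[\cD]|\le(C/n)^{j-\gamma}$.
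\item Fix a connected shape and the triple at one vertex. The sum of $[\cD]^2$ over all such diagrams is at most $(C\Delta/n^2)^{j-1}$.
\item For $j=2$, the sum of $[\cD]^2$ over all connected diagrams is at most $Cn^{-2}\sum_ad_a^2$.
\end{enumerate}
\end{lemma}

For $w=1$, the value of a tetrahedral diagram is a Wigner $6j$-symbol, up to sign. We need the order predicted by the Ponzano--Regge formula \cite{roberts}, uniformly in the entries.

\begin{lemma}\label{lem:sixj}
There is an absolute $\eta>0$ such that, for integers $j,j_2,j_3,l,l_2,l_3\in[(1-\eta)L,L]$,
\[
\sixj{j}{j_2}{j_3}{l}{l_2}{l_3}^2+\sixj{j+2}{j_2}{j_3}{l}{l_2}{l_3}^2\asymp L^{-3}.
\]
\end{lemma}

\subsection{Calculus on Gaussian space and on products of spheres}

Let $\partial_a$ be the Euclidean gradient in $x_a$. Put $D_a=\partial_a$ in case (G). In case (S), put $D_a=P_a\partial_a$, where $P_a=I-x_ax_a^{T}/n_a$. Let $D=(D_a)_a$, let $\delta$ be its adjoint, and define
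\[
\Gamma_{st}=\tfrac13\langle DF_s,DF_t\rangle,\qquad s,t\in\Lambda .
\]
The entries of $DF$ and $\Gamma$ are polynomials of degree at most $4$ and $6$.

A polynomial of degree $m\le\min_a n_a$ is a sum of eigenfunctions of $\delta D$ with eigenvalues at most $2m$. The spheres have Ricci curvature at least $1/2$, so in both cases $e^{-s\delta D}$ is hypercontractive with absolute constants \cite[Chapter 5]{bgl}. Thus a vector-valued polynomial $h$ of degree at most $m$, and a tangent polynomial vector field $U$ of degree at most $m-1$, satisfy
\begin{equation}\label{eq:poly}
\|h\|_4\le C^m\|h\|_2,\qquad \deg\delta U\le m,\qquad \|\delta U\|_2\le\sqrt{2m}\,\|U\|_2 .
\end{equation}
The last bound follows from $\|\delta U\|_2^2=\E\langle U,D\delta U\rangle$.

A \emph{flattening} of a tensor is the matrix obtained by dividing its indices into two nonempty groups. The next lemma is a version, for multiplication operators, of the strong matrix chaos inequality of \cite{blnvh}, from which its two parameters are taken.

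\begin{lemma}\label{lem:matrix}
Let $x$ be standard Gaussian, and consider the matrix of Wick polynomials
\[
Y_{\alpha\beta}=\sum A_{\alpha\beta;i_1\dots i_q}\,{:}x_{i_1}\cdots x_{i_q}{:}\,.
\]
Let $\sigma$ bound the operator norms of the flattenings of $A$ that separate $\alpha$ from $\beta$, and let $v$ bound those of the others. For every vector-valued polynomial $h$ of degree at most $m$, where $m\ge1$,
\[
\|Yh\|_2\le C_q(\sigma+m^{q/2}v)\|h\|_2 .
\]
\end{lemma}

\section{Joint asymptotic Gaussianity of the bispectrum ordinates}\label{sec:main}

Condition~\ref{cond:bins} is assumed throughout. Statements that name no case hold in both (G) and (S). Let $\kappa_m\in(\R^\Lambda)^{\otimes m}$ be the tensor of joint cumulants of $F$ of order $m$, and put
\[
\beta_m=\sqrt N\,(\Delta/n^2)^{(m-2)/4},\qquad K=\lceil\log n\rceil .
\]

\begin{condition}\label{cond:sparse}
The family $\Lambda$ satisfies $\Delta\le\rho n$ and $\Delta_2\le n^{9/10}$.
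\end{condition}

Here $\rho>0$ is a sufficiently small constant depending on $r$ and $A_0$. In Section~\ref{sec:exp} and its proofs, the constants $C$ do not depend on $\rho$, although the required size of $L$ may.

\subsection{Cumulant expansion and integration by parts}\label{sec:exp}

\begin{proposition}\label{prop:exp}
The tensor $\kappa_m$ vanishes for odd $m$. For even $m\le K$ and $t_1\in\Lambda$,
\begin{equation}\label{eq:cum}
\sum_{t_2,\dots,t_m}\kappa_m(t_1,\dots,t_m)^2\le m^{Cm}\Big(\frac{\Delta}{n^2}\Big)^{m/2-1},\qquad
|\kappa_m(t_1,\dots,t_m)|\le m^{Cm}n^{1-m/2}.
\end{equation}
In particular, $|\kappa_m|\le m^{Cm}\beta_m$. Moreover, there is a tensor-valued polynomial $R$ of degree at most $3(K+1)$ such that
\begin{equation}\label{eq:exp}
\E\langle F,\phi(F)\rangle=\sum_{k=1}^{K-1}\frac1{k!}\big\langle\kappa_{k+1},\E\nabla^k\phi(F)\big\rangle+\E\big\langle R,\nabla^K\phi(F)\big\rangle
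\end{equation}
for all smooth $\phi:\R^\Lambda\to\R^\Lambda$ with polynomially bounded derivatives. If Condition~\ref{cond:sparse} holds, then
\begin{equation}\label{eq:rem}
K!\,\|R\|_2^2\le n^4(C\rho)^K .
\end{equation}
\end{proposition}

The next two lemmas remove the derivatives from $\phi$. The factor $K!$ in \eqref{eq:rem} pays for doing so in the remainder.

\begin{lemma}\label{lem:gamma}
Under Condition~\ref{cond:sparse}, $\mathbb P(\|\Gamma-I\|_{\op}>1/4)\le\exp(-n^{1/60})$.
\end{lemma}

\begin{lemma}\label{lem:ibp}
Assume Condition~\ref{cond:sparse}. Let $1\le k\le K$, and let $h$ be a polynomial of degree at most $3(k+1)$ with values in $(\R^\Lambda)^{\otimes(k+1)}$. If $\phi$ is smooth and $\sup|\nabla^j\phi|\le\exp(\log^{5/2}n)$ for $0\le j\le K$, then
\[
\big|\E\langle h,\nabla^k\phi(F)\rangle\big|\le(Ck)^{k/2}\|h\|_2\big(\|\phi(F)\|_2+n^{-50}\big).
\]
\end{lemma}

\subsection{Asymptotics of the fourth cumulant}

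Let $\Lambda_{L,W}$ be the set of all admissible triples in $(L-W,L]$, and let $W_0$ be a large absolute constant. Define
\[
s(\Lambda)=\frac1n\Big(\sum_ad_a^2\Big)^{1/2}.
\]

\begin{proposition}\label{prop:four}
In case (G), $|\kappa_4|\asymp s(\Lambda)$. In case (S), if $w=1$ and $\Lambda=\Lambda_{L,W}$ with $W_0\le W\le\sqrt L$, then $|\kappa_4|\asymp W^3L^{-3/2}$.
\end{proposition}

Mixed fourth cumulants do not vanish, although the ordinates are uncorrelated. They are omitted in the cumulant computation of \cite{dur}, which we do not use, and they determine the thresholds below.

\subsection{Quantitative Gaussian approximation}

\begin{theorem}\label{thm:general}
Under Condition~\ref{cond:sparse},
\[
\dTV(F,Z)\le C\big(|\kappa_4|+|\kappa_6|+\beta_8\big).
\]
If also $|\kappa_4|\ge\beta_6$, then $\dTV(F,Z)\asymp\min\{1,|\kappa_4|\}$.
\end{theorem}

With the true spectrum, the order of the distance depends only on how often each label is used.

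\begin{theorem}\label{thm:raw}
In case (G), every family with $\Delta_2\le n^{9/10}$ satisfies
\[
\dTV(F,Z)\asymp\min\{1,s(\Lambda)\}.
\]
Moreover, let $r>1/2$, and take $M\ge3$ consecutive bins of width $w=\lfloor(1-r)L/M\rfloor\ge2$. If $F$ consists of the standardized variables $\int_{\mathbb S^2}X_aX_bX_c$, $a<b<c$, then $\dTV(F,Z)\asymp\min\{1,M^{7/2}/L^2\}$.
\end{theorem}

\begin{theorem}\label{thm:band}
Uniformly in $W_0\le W\le L$, the family $\Lambda=\Lambda_{L,W}$ satisfies
\[
\dTV(\widehat B_\Lambda,Z)\asymp\min\{1,W^{5/2}L^{-1}\},\qquad
\dTV(\widehat I_\Lambda,Z)\asymp\min\{1,W^3L^{-3/2}\}.
\]
The first distance tends to $1$ if $W/L^{2/5}\to\infty$, and the second tends to $1$ if $W/L^{1/2}\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:capacity}
Fix $r\in(0,1)$.
\begin{enumerate}[(i)]
\item There are $c_0>0$ and, for all large $L$, families $\Lambda\subset\Lambda_L$ with
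\[
|\Lambda|\ge c_0L^2,\qquad \dTV(\widehat I_\Lambda,Z)\le CL^{-1/2}.
\]
Every $\Lambda\subset\Lambda_L$ with $|\Lambda|\ge(L+1)^2$ has $\dTV(\widehat I_\Lambda,Z)=1$.
\item Families $\Lambda\subset\Lambda_L$ of sizes $N_L$ with $\dTV(\widehat B_\Lambda,Z)\to0$ exist if and only if $N_L=o(L^{3/2})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation and scope]
\begin{enumerate}
\item Calibration. Below the thresholds, every test based on the retained ordinates has asymptotically the level it has in the Gaussian linear model. This holds uniformly over tests, including those that select a template from the ordinates.
\item The two obstructions. Ordinates of $\widehat B$ that share a multipole share the random factor $(\widehat C_\ell/C_\ell)^{1/2}$. Studentization removes it. The leading dependence then comes from four triples forming the faces of a tetrahedron. A random family contains few tetrahedra, and this is how Theorem~\ref{thm:capacity}(i) is proved.
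\item The proportional regime. Only $o(d)$ coordinates of a uniform point on a sphere in $\R^d$ are asymptotically Gaussian in total variation \cite{df}. For the cubic invariants in Theorem~\ref{thm:capacity}(i), a positive proportion of the dimension is possible. We do not determine the best $c_0$, and we do not treat $f_{\mathrm{NL}}\ne0$.
\end{enumerate}
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Values multiply over components, so assume that the diagram is connected. It is a cubic multigraph without loops. Cutting a bridge would leave two invariant vectors, so by (T3) a diagram with a bridge has value zero. The case $j=1$ follows from $|T_t|=1$.

For $j\ge2$, a cubic graph without bridges has no cut vertex. By the $st$-numbering theorem \cite{lec}, its vertices can be ordered, starting from any prescribed vertex, so that each vertex except the first and last has an earlier and a later neighbour. Call such a vertex \emph{splitting} if it has one edge to earlier vertices, and \emph{merging} if it has two. There are $j-1$ of each kind.

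Contract the tensors in this order. The first and last have norm one. By (T1), each of the others multiplies the squared norm of the partial contraction by at most $C/n$. This proves (i).

Now sum that squared norm over the labellings of the vertices used so far. A splitting vertex has at most $\Delta$ labellings, so it multiplies the sum by at most $C\Delta/n$. A merging vertex multiplies it by at most $C/n$, by (T2). The last triple is determined by the others. This proves (ii).

For $j=2$ the graph is a tetrahedron, or a four-cycle with two opposite edges doubled. Both can be ordered so that the second vertex is splitting. There are at most $\sum_ad_a^2$ choices for the first two triples, which proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sixj}]
Fix $j_2,j_3,l_2,l_3$, and write $\hat\jmath=j(j+1)$, and likewise for the other entries. The matrix
\[
U_{jl}=\sqrt{(2j+1)(2l+1)}\sixj{j}{j_2}{j_3}{l}{l_2}{l_3}
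\]
is orthogonal \cite[Chapter 9]{vmk}. For $u_j=U_{jl}$, the recurrence of Schulten and Gordon \cite{sg} reads
\[
\hat l\,u_j=p_{j+1}u_{j+1}+q_ju_j+p_ju_{j-1},
\]
where
\begin{align*}
p_j&=\frac{\big([j^2-(j_2-j_3)^2][(j_2+j_3+1)^2-j^2][j^2-(l_2-l_3)^2][(l_2+l_3+1)^2-j^2]\big)^{1/2}}{2j\sqrt{4j^2-1}},\\
q_j&=\tfrac12\big(\hat\jmath_2+\hat\jmath_3+\hat l_2+\hat l_3-\hat\jmath+(\hat\jmath_2-\hat\jmath_3)(\hat l_2-\hat l_3)/\hat\jmath\big).
\end{align*}
Let $\approx$ denote equality up to $O(\eta+1/L)$. For $z=j/L\in[0.3,1.71]$, we have $p_j/L^2\approx(4-z^2)/4$ and $q_j/L^2\approx(4-z^2)/2$. The increments of $p_j$ and $q_j$ there are $O(L)$.

By the symmetry of the symbol, the same recurrence holds in $l$, with coefficients $p'_l,q'_l$. Orthogonality of the columns of $U$ gives
\[
\sum_j(\hat\jmath-q'_l)^2u_j^2=(p'_l)^2+(p'_{l+1})^2 .
\]
Under the probability weights $u_j^2$, the variable $\hat\jmath/L^2$ thus has mean square deviation $\approx9/8$ from $q'_l/L^2\approx3/2$. By Chebyshev's inequality with deviation $1.4$, the range $z\in[0.3,1.71]$ has mass at least $0.4$ when $\eta$ is small.

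On this range,
\[
u_{j+1}=2\theta_ju_j-(1+O(1/L))u_{j-1},\qquad \theta_j=\frac{\hat l-q_j}{2p_{j+1}}\approx\frac{z^2-2}{4-z^2}.
\]
Here $|\theta_j|\le0.9$ and $\theta_{j+1}-\theta_j=O(1/L)$. The quantity $u_j^2+u_{j-1}^2-2\theta_ju_ju_{j-1}$ is comparable to $u_j^2+u_{j-1}^2$, and changes by a factor $1+O(1/L)$ at each step. Hence $u_j^2+u_{j+1}^2\asymp1/L$ throughout the range. For $z\approx1$ we have $\theta_j\approx-1/3\ne0$, so the recurrence also gives $u_j^2+u_{j+2}^2\asymp1/L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Symmetrizing $A$ in $i_1,\dots,i_q$ preserves the bounds $\sigma$ and $v$. Put $\partial_i^*=x_i-\partial_i$. Multiplication by $Y$ equals $\sum_j\binom qjY_j$, where
\[
Y_j=\sum_{J,I}A_{JI}\,\partial_J^*\partial_I,
\]
the tuples $J,I$ have lengths $j,q-j$, and each $A_{JI}$ is a matrix.

Let $B_J$ be matrices depending symmetrically on $J$, and let $g$ have degree at most $m$. The relation $[\partial_i,\partial_k^*]=\delta_{ik}$ gives
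\[
\Big\|\sum_JB_J\partial_J^*g\Big\|_2^2=\sum_{u=0}^j\binom ju^2u!\sum_{U,J',J''}\E\langle B_{UJ'}\partial_{J''}g,\,B_{UJ''}\partial_{J'}g\rangle,
\]
where $U$ has length $u$. For $u<j$, regroup the inner sum as
\[
\E\sum_{\alpha,\beta,\beta',U}\Big(\sum_{J'}B_{\alpha\beta;UJ'}\partial_{J'}g_{\beta'}\Big)\Big(\sum_{J''}B_{\alpha\beta';UJ''}\partial_{J''}g_{\beta}\Big).
\]
Suppose that the flattenings $(\alpha\beta U\,|\,J')$ have norm at most $v$. By Cauchy--Schwarz, the last display is then at most $v^2\|\partial^{j-u}g\|_2^2\le v^2m^{j-u}\|g\|_2^2$. Therefore
\begin{equation}\label{eq:creation}
\Big\|\sum_JB_J\partial_J^*g\Big\|_2^2\le j!\sum_J\|B_Jg\|_2^2+C_jm^jv^2\|g\|_2^2 .
\end{equation}
Apply this to $g=(\partial_Ih)_I$, treating $I$ as part of the column index. We obtain
\[
\|Y_jh\|_2^2\le j!\,\|Y'h\|_2^2+C_qm^qv^2\|h\|_2^2,\qquad Y'h=\Big(\sum_IA_{JI}\partial_Ih\Big)_J .
\]
The adjoint of $Y'$ also has the form in \eqref{eq:creation}. Hence $\|(Y')^*g\|_2^2\le C_q(\sigma^2+m^qv^2)\|g\|_2^2$ whenever $\deg g\le m$. Take $g=Y'h$ and use $\|Y'h\|_2^2=\E\langle h,(Y')^*g\rangle$ to finish.
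\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
\emph{Step 1: the expansion.} Number the vertices of a diagram $\cD$ in order of creation, and call its first free leg \emph{active}. Suppose that this leg has label $a$, and that $p$ other free legs have the same label. Then $[\cD]=\langle x_a,h\rangle$, with $h$ homogeneous of degree $p$ in $x_a$.

In case (S), the divergence theorem states that $\E\tr(P_a\partial_aU)=(1-1/n_a)\E\langle x_a,U\rangle$. With $U=h\,\psi(F)$, it gives
\begin{equation}\label{eq:step}
\frac{n_a-1+p}{n_a}\,\E\big[[\cD]\psi(F)\big]=\E\big[(\dv_ah)\psi(F)\big]+\sum_{t\ni a}\E\Big[\Big(\langle h,\partial_aF_t\rangle-\frac{[\cD]F_t}{n_a}\Big)\partial_t\psi(F)\Big].
\end{equation}
In case (G), the same formula holds without the prefactor and without the term $[\cD]F_t/n_a$. The terms on the right correspond to three moves:
\begin{itemize}
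\item a \emph{join} matches the active leg with another free leg;
\item a \emph{graft} adds a vertex $t\ni a$ and matches it with the active leg;
\item an \emph{insertion} adds an isolated vertex $t\ni a$, with a factor $-1/n_a$.
\end{itemize}
Start with one vertex $t_0$ and $\psi=\phi_{t_0}$. Apply \eqref{eq:step} until the diagram is closed or the vertex $t_K$ has been created. Call the resulting sequence a \emph{history}. It has at most $3K$ moves. If $q$ of them are insertions, its coefficient has modulus at most $2(C/n)^q$, and its diagram has at most $q+1$ components.

Sum the histories ending in closed diagrams on $t_0,\dots,t_k$, and symmetrize in $t_1,\dots,t_k$. This defines constant tensors $c_k$ for $k<K$. Do the same with the histories reaching $t_K$ to define $R$. We obtain \eqref{eq:exp} with $c_k$ in place of $\kappa_{k+1}/k!$. For polynomials $\phi$ of degree less than $K$ the remainder vanishes, and the cumulants satisfy the same identity by the moment--cumulant recursion. Testing with degrees $1,2,\dots$ in turn shows that $c_k=\kappa_{k+1}/k!$.

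\emph{Step 2: the cumulants.} A closed diagram has an even number $m$ of vertices. If legs are recorded only by position, at most $m^{Cm}$ sequences of moves produce such a diagram. Fix one, with $\gamma$ components, and order the components by their first vertices. Each component after the first begins with an insertion, so $q\ge\gamma-1$. Its first triple contains a label prescribed by earlier components, which leaves at most $\Delta$ choices. By Lemma~\ref{lem:net}(ii), for fixed $t_0$ the squared contributions sum to at most
\[
4(C/n)^{2(\gamma-1)}\Delta^{\gamma-1}(C\Delta/n^2)^{m/2-\gamma}\le C^m(\Delta/n^2)^{m/2-1}.
\]
By Lemma~\ref{lem:net}(i), each contribution is at most $C^mn^{1-m/2}$ in modulus. Summing over sequences of moves and symmetrizing proves \eqref{eq:cum}.

\emph{Step 3: multiplicities in the remainder.} Consider a history reaching $t_K$. Call a vertex a \emph{repeat} if at least two of its labels occur at earlier vertices, and let $e$ be the number of repeats.

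For a label $a$ that occurs, let $m_a$ count the vertices containing it. Let $q_a$ count the insertions with active label $a$. Let $e_a$ count the vertices at whose creation $a$ reappears without being the active label. Then $\sum_aq_a=q$ and $\sum_ae_a\le2e$.

Exactly $1+q_a+e_a$ legs labelled $a$ are free when created. A graft at $a$ uses one of them and a join uses two. So there are at most $q+2e$ joins, and $m_a\le2+2q_a+2e_a$. For $1\le m\le K+1$ we have $m^m\le4(K+1)^{3(m-2)_+}$. Therefore
\begin{equation}\label{eq:Pi}
\Pi:=\prod_am_a^{m_a}\le C^KK^{C(q+e)}.
\end{equation}

Group the histories into classes with the same $t_0$ and the same multiset $\{t_1,\dots,t_K\}$. Within a class, at most $3m_a$ moves are available when the active label is $a$, and $a$ is active at most $2m_a$ times. Choosing uniformly among the moves that can be completed within the class produces each history with probability at least $\prod_a(3m_a)^{-2m_a}$. A class therefore has at most $C^K\Pi^2$ histories.

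Let $\mu\le\Pi$ be the product of the factorials of the multiplicities in the multiset, and let $S$ be the total contribution of the class. The class accounts for $K!/\mu$ entries of $R$, each equal to $\mu S/K!$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sym}
K!\,\|R\|_2^2=\sum_{\text{classes}}\mu\,\|S\|_2^2\le C^K\sum_{\text{histories}}\Pi^3n^{-2q}\,\E[\cD]^2 .
\end{equation}

\emph{Step 4: summing the remainder.} By Wick's formula and \eqref{eq:wick}, $\E[\cD]^2$ is at most the sum of the moduli of at most $C^K\Pi$ closed diagrams. These are obtained by pairing the free legs of two copies of $\cD$. Such a diagram has $2K+2$ vertices and $\gamma\le2q+2$ components.

Suppose that a component of $\cD$ can be closed by pairing its own legs. Its last vertex is then a repeat, so there are at most $e$ such components. At most $2e$ components of the doubled diagram thus consist of one piece, and all others contain at least two. Hence also $\gamma\le q+1+e$. Lemma~\ref{lem:net}(i) gives
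\[
n^{-2q}\,\E[\cD]^2\le C^K\Pi\,n^{-K+\min\{1,e-q\}}\le C^K\Pi\,n^{1-K+(e-q)/20}.
\]

We now count histories with given $q$ and $e$. There are $N$ choices of $t_0$, and at most $C^K$ choices for the types of the moves and the positions of the repeats. Each join has at most $3K$ choices, each repeat at most $3K\Delta_2$, and each other new vertex at most $\Delta$. By Condition~\ref{cond:sparse}, the count is at most
\[
N\,C^KK^{C(q+e)}(\rho n)^K(\rho^{-1}n^{-1/10})^e .
\]
Together with \eqref{eq:Pi} and \eqref{eq:sym}, this yields
\[
K!\,\|R\|_2^2\le Nn\,(C\rho)^K\sum_{q,e\ge0}\big(K^C\rho^{-1}n^{-1/20}\big)^{q+e}.
\]
The series is at most $4$ for large $n$, and $N\le n^2$. This proves \eqref{eq:rem}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Let $\Gamma^a$ be the Gram matrix of $(D_aF_s)_{s\ni a}$. After extension by zeros, $\Gamma=\frac13\sum_a\Gamma^a$, and the corresponding identity matrices sum to $3I$. It suffices to bound each $\|\Gamma^a-I\|_{\op}$ and take a union bound.

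Begin with case (G), and let $V$ have columns $\partial_aF_s$, $s\ni a$. Write $V_{is}=\sum_{j,k}S_{sijk}x_jx_k$. Here $i$ indexes $E_a$, the indices $j,k$ run over $\bigoplus_{b\ne a}E_b$, and $S$ is symmetric in $j,k$. The flattenings of $S$ have the following bounds on their squared norms:
\[
\begin{array}{c|ccccc}
\text{flattening}&s\,|\,ijk&i\,|\,sjk&j\,|\,sik&si\,|\,jk&sj\,|\,ik\\\hline
\text{bound}&1&C\Delta/n&C\Delta_2/n&C/n&C/n
\end{array}
\]
Indeed, the first four Gram matrices are $\frac12I$, $\frac12\sum_sG_s^a$, $\frac14\bigoplus_b\sum_{s\supset\{a,b\}}G_s^b$ and $\frac12\bigoplus_sG_s^a$. The fifth bound is (T2). Thus every flattening has norm at most $1$, the one isolating $i$ has norm at most $C\sqrt\rho$, and those isolating neither $s$ nor $i$ have norm at most $v_0=Cn^{-1/20}$.

The product formula gives
\[
(V^TV-I)_{st}=\sum S_{sijk}S_{tij'k'}\,{:}x_jx_kx_{j'}x_{k'}{:}+4\sum S_{sijk}S_{tij'k}\,{:}x_jx_{j'}{:}\,.
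\]
Regard a flattening of either coefficient tensor as a map from input indices to output indices. It factors through the two copies of $S$, in either order. The contracted indices are outputs of the copy applied first and inputs of the other.

If $s,t$ are both outputs, apply first a copy that carries an input. This bounds the norm by $v_0$. If $s$ is an input and $t$ an output, apply first the copy containing $s$. The norm is at most $C\sqrt\rho+v_0$, unless the two flattenings isolate $s$ and $t$ respectively. In that case the opposite order gives $v_0^2$.

Let $p=\lfloor n^{1/50}\rfloor$, so that $p^2v_0\to0$. For small $\rho$, Lemma~\ref{lem:matrix} shows that multiplication by $V^TV-I$ has norm at most $1/40$ on polynomials of degree at most $4p$. Applying it $p$ times to each basis vector gives $\E\tr(V^TV-I)^{2p}\le n\,40^{-2p}$. Hence
\[
\mathbb P\big(\|V^TV-I\|_{\op}>1/20\big)\le n\,4^{-p}.
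\]

In case (S), the vector $D_aF_{\{a,b,c\}}$ is the corresponding column of $P_aV(X)$, multiplied by $\sqrt{n_bn_c}/(|X_b||X_c|)$. The range of $V(X)$ is independent of $X_a$ and has dimension at most $\rho n$. By chi-square concentration, outside an event of probability $e^{-n/C}$ all these multipliers lie in $[0.99,1.01]$, and the projection of $X_a$ on that range has norm at most $|X_a|/10$. Then $0.99\,V^TV\le V^TP_aV\le V^TV$. Combined with the last display, this gives $\|\Gamma^a-I\|_{\op}\le1/4$ with the required probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ibp}]
The entries of $\Gamma$ have bounded degree and at most $n^C$ coefficients, each at most $n^C$ in modulus. So $\|\Gamma-I\|_8\le n^C$. By Lemma~\ref{lem:gamma}, H\"older's inequality and \eqref{eq:poly},
\begin{equation}\label{eq:half}
\|(I-\Gamma)g\|_2\le\tfrac12\|g\|_2\qquad\text{whenever }\deg g\le\log^5n .
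\end{equation}
For such $g$, it follows that $\|\sum_sg_sDF_s\|_2^2=3\E\langle g,\Gamma g\rangle\le\frac92\|g\|_2^2$.

Let $j_0=\lceil\log^3n\rceil$, and define operators acting on the last index of a tensor by
\[
\cA_jg=\frac13\,\delta\Big(\sum_s\big((I-\Gamma)^jg\big)_sDF_s\Big),\qquad \cA=\sum_{j=0}^{j_0-1}\cA_j .
\]
The chain rule and duality give
\begin{equation}\label{eq:dual}
\E\langle g,\nabla^i\phi(F)\rangle=\E\langle\cA g,\nabla^{i-1}\phi(F)\rangle+\E\langle(I-\Gamma)^{j_0}g,\nabla^i\phi(F)\rangle .
\end{equation}
The operator $\cA_j$ raises degrees by at most $6j+5$. In $k$ applications of $\cA$ to $h$, all degrees are therefore $O(\log^4n)$, and \eqref{eq:poly} and \eqref{eq:half} apply. They give $\|\cA_jg\|_2\le2^{-j}(\deg g+6j+5)^{1/2}\|g\|_2$. Consequently, for $i\le k$,
\[
\|\cA^ih\|_2\le\sum_{j_1,\dots,j_i\ge0}2^{-J}(11k+6J)^{k/2}\|h\|_2\le(Ck)^{k/2}\|h\|_2,\qquad J=j_1+\dots+j_i .
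\]
The last step uses $(11+6J/k)^{k/2}\le C^k2^{J/2}$.

Apply \eqref{eq:dual} $k$ times. The main term is $\E\langle\cA^kh,\phi(F)\rangle$. The errors total at most $k2^{-j_0}\exp(\log^{5/2}n)(Ck)^{k/2}\|h\|_2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
In case (G), $\kappa_4$ is the sum of the connected closed diagrams on four vertices. Lemma~\ref{lem:net}(iii) gives the upper bound.

For the lower bound, write $F_t=I_3(f)$ and $F_{t'}=I_3(g)$ as multiple Wiener integrals with symmetric kernels. The product formula gives (see \cite{nr})
\[
\kappa_4(t,t,t',t')=\sum_{u=1}^2\Big\{36\binom3u^2|f\otimes_ug|^2+u!^2\binom3u^4(6-2u)!\,|f\widetilde\otimes_ug|^2\Big\}.
\]
The kernel $f$ consists of six permuted copies of $T_t/6$, and likewise for $g$. Hence
\[
\kappa_4(t,t,t',t')\ge324\,|f\otimes_1g|^2=\sum_{a\in t\cap t'}\tr(G_t^aG_{t'}^a).
\]
By (T1), this is at least $(Cn)^{-1}$ whenever $t$ meets $t'$. There are at least $\frac13\sum_ad_a^2$ such ordered pairs.

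Now let $w=1$. For four triples, let $\Theta$ be the sum of their tetrahedral diagrams, and let $S$ be their common intersection. Let $\nu\in\{0,1,3\}$ count their partitions into two pairs of equal triples. Here $G_t^\ell=I/n_\ell$. By (T2), a four-cycle with two doubled edges vanishes unless each doubled edge joins equal triples. Its value is then $1/n_\ell$, where $\ell$ labels the single edges. The Gaussian fourth moment is therefore $\Theta+\nu(1+\sum_{\ell\in S}2/n_\ell)$. By \eqref{eq:wick}, in case (S),
\begin{equation}\label{eq:k4}
\kappa_4(t_1,\dots,t_4)=\vartheta\,\Theta+\nu\Big[\vartheta\Big(1+\sum_{\ell\in S}\frac2{n_\ell}\Big)-1\Big],\qquad \vartheta=\prod_{\ell\in S}\Big(1+\frac2{n_\ell}\Big)^{-1}.
\end{equation}
The bracket is $O(L^{-2})$. By Lemma~\ref{lem:sixj}, every entry of $\kappa_4$ with multipoles in $[(1-\eta)L,L]$ is thus $O(L^{-3/2})$. A nonzero entry involves at most six multipoles, so $|\kappa_4|^2\le CW^6L^{-3}$ for $\Lambda_{L,W}$.

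Conversely, choose distinct $l,j_2,j_3,l_2,l_3$ in the band with $l+j_2+l_3$ and $l+l_2+j_3$ even. There are order $W^5$ choices. The triples $\{j,j_2,j_3\}$ and $\{j,l_2,l_3\}$ are admissible for all other $j$ in the band of one parity. For each such $j$, the entry \eqref{eq:k4} at these four triples is a single $6j$-symbol, up to sign. The allowed values of $j$ contain order $W$ disjoint pairs $\{j,j+2\}$. Lemma~\ref{lem:sixj} gives $|\kappa_4|^2\ge W^6L^{-3}/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Step 1: smoothing.} Let $\chi=\chi_0(\|\Gamma-I\|_{\op})$, where $\chi_0$ equals $1$ on $[0,1/4]$, vanishes on $[1/2,\infty)$, and is linear in between. The field
\[
U_t=\tfrac13\chi\sum_s(\Gamma^{-1})_{st}DF_s
\]
is locally Lipschitz. Since $\|\Gamma^{-1}\|_{\op}\le2$ on its support, $U_t$ and its derivatives are bounded by polynomials of bounded degree with $L^2$ norm at most $n^C$. Thus $\|\delta U_t\|_1\le n^C$. For smooth bounded $\psi$ with bounded gradient,
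\[
|\E[\chi\,\partial_t\psi(F)]|=|\E[\psi(F)\,\delta U_t]|\le n^C\sup|\psi| .
\]
Integrating along a segment gives $|\E[\chi(\psi(F+z)-\psi(F))]|\le n^C|z|\sup|\psi|$. By Lemma~\ref{lem:gamma}, $\E(1-\chi)\le\exp(-n^{1/60})$. Let $Z'$ be an independent standard Gaussian vector. For $\tau=n^{-C_1}$ with $C_1$ large, we obtain
\begin{equation}\label{eq:smooth}
\dTV(F,F+\tau Z')+\dTV(Z,Z+\tau Z')\le n^{-50}.
\end{equation}

\emph{Step 2: the upper bound.} Let $f$ be measurable with $|f|\le1$, and put $f_\tau(y)=\E f(y+\tau Z')$. Let $(\mathcal P_s)$ be the Ornstein--Uhlenbeck semigroup on $\R^\Lambda$, and set $\phi=\int_0^\infty\nabla\mathcal P_sf_\tau\,ds$. Then
\[
f_\tau(y)-\E f_\tau(Z)=\langle y,\phi(y)\rangle-\dv\phi(y).
\]
Gaussian integration by parts and Bessel's inequality give
\[
|\nabla\mathcal P_sf_\tau|^2\le\frac{\mathcal P_s(f_\tau^2)}{e^{2s}-1},\qquad |\nabla^j\phi|\le\sqrt{(j+1)!}\,\tau^{-j-1}.
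\]
So Lemma~\ref{lem:ibp} applies to $\phi$. Moreover, $\|\phi(F)\|_2\le\frac\pi2M_f$, where $M_f^2=\sup_s\E[\mathcal P_s(f_\tau^2)(F)]\le1$.

In \eqref{eq:exp}, the term $k=1$ equals $\E\dv\phi(F)$. Apply Lemma~\ref{lem:ibp} to all the other terms. Since $\beta_{m+2}\le n^{-1/2}\beta_m$, the sum of $m^{Cm}\beta_m$ over even $m\in[8,K]$ is at most $C\beta_8$. By \eqref{eq:rem} and $K!\ge(K/e)^K$, the remainder contributes at most $Cn^2(C\rho)^{K/2}$. We fix $\rho$ so small that this is at most $n^{-50}$.

Put $\epsilon=|\kappa_4|+|\kappa_6|+\beta_8$, and note that $n^{-3}\le\epsilon\le Cn$. With \eqref{eq:smooth}, we have shown that
\begin{equation}\label{eq:master}
|\E f(F)-\E f(Z)|\le C\epsilon M_f+n^{-40}.
\end{equation}
This proves the first assertion. If $|\kappa_4|\ge\beta_6$, then $\epsilon\le C|\kappa_4|$, so only the lower bound remains.

\emph{Step 3: the lower bound.} Suppose first that $\beta_6\le|\kappa_4|\le1$. Let $H_j$ be the Hermite tensor of order $j$ on $\R^\Lambda$. The generating function of Hermite tensors shows that $\E H_j(F)$ is a sum of tensor products of cumulants of order at least four. In particular, $\E H_4(F)=\kappa_4$, and \eqref{eq:cum} gives $|\E H_j(F)|\le C$ for $j\le16$. Expanding in Hermite tensors, we get
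\begin{equation}\label{eq:lowdeg}
|\E p(F)|\le C\|p(Z)\|_2\qquad\text{for all polynomials $p$ of degree at most }16 .
\end{equation}

Let $Q=\langle\kappa_4,H_4\rangle/|\kappa_4|$, and let $\lambda$ be the law of $F$ minus the law of $Z$. Then $\E Q(Z)^2=24$ and $\int Q\,d\lambda=|\kappa_4|$. Hypercontractivity and \eqref{eq:lowdeg} give $\int Q^4\,d|\lambda|\le C$.

Take $f=n^{-4}\min\{Q^2,n^4\}\,d\lambda/d|\lambda|$. Then $n^8f_\tau^2\le p$, where $p(y)=\E Q(y+\tau Z')^4$. The density of $Z+\tau Z'$ with respect to the law of $Z$ has second moment $(1-\tau^4)^{-N/2}\le2$. Hence $\|p(Z)\|_2\le C$, by Cauchy--Schwarz and hypercontractivity. Applying \eqref{eq:lowdeg} to $\mathcal P_sp$ gives $M_f\le Cn^{-4}$. Now \eqref{eq:master} and $|\kappa_4|\ge\beta_6\ge n^{-2}$ imply
\[
\int Q^2\,d|\lambda|\le C|\kappa_4|+n^{-36}+n^{-4}\int Q^4\,d|\lambda|\le C|\kappa_4| .
\]
By Cauchy--Schwarz, $|\kappa_4|^2\le2\dTV(F,Z)\int Q^2\,d|\lambda|$. Thus $\dTV(F,Z)\ge|\kappa_4|/C$.

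If $|\kappa_4|>1$, delete triples one at a time. By \eqref{eq:cum}, each deletion lowers $|\kappa_4|^2$ by at most $C/n$. We reach a subfamily with $1/2\le|\kappa_4|\le1$, for which $\beta_6\le\rho^{3/2}\le1/2$. Its distance is bounded below, and deleting coordinates cannot increase total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:raw}]
Write $s=s(\Lambda)$. We have $\Delta\le sn$ and $N\le sn^2$, so $\beta_6\le s^{3/2}$. If $s$ is at most a small constant $s_0$, then Condition~\ref{cond:sparse} holds, and $\beta_6\le|\kappa_4|\asymp s$ by Proposition~\ref{prop:four}. Theorem~\ref{thm:general} gives the result. If $s>s_0$, delete triples until $s\in[s_0/2,s_0]$. This is possible because each deletion changes $s$ by at most $\sqrt3/n$.

For the binned array, the Gaunt formula gives
\[
\omega_{\ell_1,\ell_2,\ell_3}^2\propto(2\ell_1+1)(2\ell_2+1)(2\ell_3+1)\begin{pmatrix}\ell_1&\ell_2&\ell_3\\0&0&0\end{pmatrix}^2 .
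\]
Since $r>1/2$, the triangle inequalities hold with a margin of order $L$. For even sums, the factorial formula for the $3j$-symbol \cite[Chapter 3]{mp} and Stirling's formula show that its square has order $L^{-2}$. So Condition~\ref{cond:bins} holds.

Here $n\asymp L^2/M$, $d_a\asymp M^2$ and $\Delta_2\le M$. Thus $s\asymp M^{5/2}/n\asymp M^{7/2}/L^2$, which settles the case $M\le\sqrt n$. For larger $M$, the subfamily on $\lfloor\sqrt n\rfloor$ bins already has distance bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Take $r=1/2$ and $w=1$. For $W\le\sqrt{\rho L}$, we have $d_\ell\asymp W^2$, $\Delta\le W^2$ and $\Delta_2\le W$. Hence Condition~\ref{cond:sparse} holds, and
\[
s(\Lambda)\asymp W^{5/2}L^{-1},\qquad \beta_6\le W^{7/2}L^{-2}=o(W^3L^{-3/2}).
\]
Both estimates follow from Theorems~\ref{thm:general} and~\ref{thm:raw} and Proposition~\ref{prop:four}. They extend to larger $W$ because the distances are nondecreasing in $W$.

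If $W/L^{2/5}\to\infty$, the part of the band above $L/2$ contains a diverging number of disjoint bands of width $\lceil L^{2/5}\rceil$. Their arrays are independent, and each has distance bounded below. Hellinger affinities multiply over independent blocks, so the joint distance tends to $1$. For $\widehat I$, use bands of width $\lceil L^{1/2}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
(i) Let $\Lambda^*$ consist of the triples of $\Lambda_L$ in $[(1-\eta)L,L]$, so that $|\Lambda^*|\asymp L^3$. Form $\Lambda$ by keeping each independently with probability $p=\rho/L$. By Chernoff's inequality, with probability tending to one, $|\Lambda|\asymp L^2$ and Condition~\ref{cond:sparse} holds. On this event $\beta_8\le L^{-1/2}$. By Theorem~\ref{thm:general} and Markov's inequality, it suffices to prove, in case (S), that
\begin{equation}\label{eq:random}
\E_\Lambda|\kappa_m|^2=\sum_{\mathbf t\in(\Lambda^*)^m}p^{u(\mathbf t)}\kappa_m(\mathbf t)^2\le C/L,\qquad m=4,6,
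\end{equation}
where $u(\mathbf t)$ is the number of distinct triples in $\mathbf t$.

The bound \eqref{eq:cum} does not require Condition~\ref{cond:sparse}. For $\Lambda^*$, where $\Delta\le L^2$, it gives $\sum_{\mathbf t}\kappa_m(\mathbf t)^2\le CL^3$. The terms with $u\ge4$ therefore contribute at most $Cp^4L^3\le C/L$.

Let $u\le3$ and $\kappa_m(\mathbf t)\ne0$. By the symmetries $x_\ell\mapsto-x_\ell$, every multipole occurs an even number of times. The number of triples of odd multiplicity is zero or two. Two distinct triples cannot cover every multipole evenly, so all triples have even multiplicity.

Call a multipole \emph{private} if it belongs to only one of the distinct triples. Suppose that some triple $t$ occurs exactly twice and has two private multipoles, and let $\ell$ be its third multipole. Integrating over the two private vectors gives
\[
\E[F_t\mid\text{other vectors}]=0,\qquad \E[F_t^2\mid\text{other vectors}]=|x_\ell|^2/n_\ell=1 .
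\]
The last equality uses studentization. All moments entering $\kappa_m(\mathbf t)$ then factor as if $F_t$ were independent of the other variables, so the cumulant vanishes.

It follows that a nonzero term involves at most $3$, $4$ or $6$ multipoles when $u=1$, $2$ or $3$, respectively. The corresponding sums of $p^u$ are $O(L^2)$, $O(L^2)$ and $O(L^3)$. For $m=4$ only $u\le2$ occurs, and the entries are $O(L^{-3/2})$ by \eqref{eq:k4} and Lemma~\ref{lem:sixj}. For $m=6$ the entries are $O(L^{-2})$ by \eqref{eq:cum}. Both contributions are $O(1/L)$, which proves \eqref{eq:random}.

Finally, $\widehat I_\Lambda$ is a smooth function on a manifold of dimension less than $(L+1)^2$. Its range is Lebesgue null when $|\Lambda|\ge(L+1)^2$.

(ii) Let $N_L=o(L^{3/2})$. Keep each triple of $\Lambda_L$ with probability $p=2\max\{N_L,L^{5/4}\}/|\Lambda_L|$. With probability tending to one, at least $N_L$ triples remain and $\Delta\le pL^2=o(\sqrt L)$. Any $N_L$ of them satisfy $s(\Lambda)\le\Delta/\sqrt L\to0$, and Theorem~\ref{thm:raw} applies.

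Conversely, suppose that $|\Lambda|\ge\zeta L^{3/2}$ along a subsequence, for some $\zeta\in(0,1)$. Let $\Lambda'$ be a maximal subfamily with $\Delta_2\le\lfloor L^{9/10}\rfloor$. If $|\Lambda'|\ge|\Lambda|/2$, Cauchy--Schwarz gives $s(\Lambda')\ge\zeta$.

Otherwise, each discarded triple contains a pair with $d_{ab}=\lfloor L^{9/10}\rfloor$ in $\Lambda'$. A pair lies in at most $L$ triples, so there are at least $\zeta\sqrt L/2$ such pairs. Since $2d_a=\sum_bd_{ab}$, the degrees in $\Lambda'$ satisfy
\[
\sum_ad_a^2\ge\frac14\sum_{a\ne b}d_{ab}^2\ge\frac{\zeta}{C}L^{23/10}.
\]
Again $s(\Lambda')\ge\zeta$ for large $L$. In both cases, Theorem~\ref{thm:raw} gives $\dTV(\widehat B_\Lambda,Z)\ge\dTV(\widehat B_{\Lambda'},Z)\ge\zeta/C$.
\end{proof}

\end{document}
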